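# Exact Local Descriptors Determine Near-Optimal Dense Correspondences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-to-one correspondences between a scan and a template, modeled as arbitrary finite metric spaces with a family of exact local transformations. A correspondence pays $1/(1+\rho)$ at a point if one local transformation explains it out to distance $\rho$. Comparing the two histograms of neighborhoods, radius by radius, gives a lower bound on the total cost. We prove that this bound is always attained up to a factor $O(\log^5(n\Phi))$, for $n$ points whose nonzero finite distances lie in $[1,\Phi]$. The proof is a randomized coarse-to-fine synchronization procedure. It runs in polynomial time on bounded-degree graphs, and on point clouds of fixed dimension with polynomial $\Phi$. It assumes nothing about topology, symmetry or repeated structure. As a consequence, for $1/N\le\varepsilon\le1/2$, every $N$-vertex graph is determined up to $\varepsilon N$ vertices by its histogram of neighborhoods of radius $O(\varepsilon^{-1}\log^3(1/\varepsilon)\log N)$. For small fixed $\varepsilon$, this radius is optimal up to the factor $\log^3(1/\varepsilon)$.

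## 1 Introduction

We prove that local descriptors, when they record neighborhoods exactly, determine how well two shapes can be matched. We also give a procedure that turns them into one injective correspondence with a guarantee at every scale.

Our starting point is the pipeline of Huang, Yang, Vouga and Huang [1]. It matches descriptors, fits a rigid transformation around each point, and synchronizes these transformations from coarse to fine. Its recovery theorem assumes that the initial transformations are already correct, apart from noise and suitably placed outliers. On a shape with symmetric limbs, flat regions or periodic texture, many transformations fit each neighborhood equally well. They disagree with each other and compete for the same part of the template. This leaves a basic question: *if the neighborhoods of two shapes can be paired off, must there be one coherent correspondence between the shapes?*

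We show that the answer is yes, with a polylogarithmic loss. Theorem 1 bounds the errors at each radius by the histogram mismatch at larger radii. Theorem 2 deduces a multiplicative approximation of the best correspondence, with no additive term. Theorem 3 shows that logarithmic neighborhoods determine every graph approximately.

The difficulty is injectivity. Each accepted patch leaves a ragged remainder on both shapes, and later patches inherit the raggedness of both sides. A direct estimate loses a constant factor whenever the remainder halves, which is polynomial overall. We avoid this in two ways. First, patches are much smaller than the neighborhoods that certify them, so coarse decisions leave the finer histogram mismatch unchanged. Second, inherited boundaries move between the shapes without multiplying, and random scheduling limits how often they move.

Local transformations must fit exactly in all our results. They are therefore complementary to the theorem of [1], which tolerates noise but does not address ambiguity or injectivity.

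## 2 Related Work

**Combinatorial shape matching.** Non-rigid puzzles [2] and integer programs for geometrically consistent matching [3, 4] model non-overlap or coherence explicitly, without polynomial-time approximation guarantees. Kurlin, Majhi and Wenk [5] study approximation of a graph distance that charges for vertex displacement. Our cost allows large parts to move arbitrarily far.

**Reconstruction from neighborhoods.** The closest result to Theorem 3 is due to Newman and Sohler [6] (see also Elek [7]). They show that sufficiently large bounded-degree *hyperfinite* graphs with similar neighborhood histograms are nearly isomorphic. Their radius is independent of the graph size. Theorem 3 needs neither hyperfiniteness nor a degree bound, and its radius is necessarily logarithmic. Shotgun assembly [8] studies exact reconstruction, mainly for random graphs.

**Edit distances and histograms.** The closest result to Theorem 2 is due to Cormode and Muthukrishnan [9]. They approximate string edit distance with moves within $O(\log n\log^* n)$ by an $\ell_1$ distance between multiscale histograms. Theorem 2 is an analogue for arbitrary metric spaces, with a worse factor on strings. The pyramid match [10] compares histograms at several resolutions but ignores coherence between neighbors. Ordinary graph edit distance is NP-hard already for trees [11], and robust isomorphism of general graphs is hard under Feige's hypothesis [12].

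**Tools.** Our patches combine exponential weights, as in low-diameter decompositions [13], with the threshold rounding of Kleinberg and Tardos [14]. Our tracking of boundaries resembles the tracking of discrepancies in coupled particle systems [15].

## 3 Approach

Section 3.1 states the problem. Sections 3.2 and 3.3 describe the procedure and its guarantee. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.1 Problem Statement and Approach Overview

**Problem statement.** The scan $S$ and the template $M$ are nonempty finite metric spaces. Infinite distances are allowed. Put $X=S\sqcup M$, with $S$ and $M$ at infinite distance, and let $n=|X|$. Write $B(p,r)$ for the closed ball.

Fix a family $\mathcal G$ of distance-preserving bijections between subsets of $X$. It contains the identity and is closed under restriction, inversion and composition. Its members are the *local transformations*. There are two main examples.

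- For labeled point clouds, take the label-preserving restrictions of rigid motions.
- For labeled graphs with the path metric, take all label-preserving partial isometries.

An *$r$-match* from $a$ to $b$ is a map $\varphi\in\mathcal G$ from $B(a,r)$ onto $B(b,r)$ with $\varphi(a)=b$. Having an $r$-match is an equivalence relation. Its classes are the *$r$-types*, which serve as exact descriptors. Restricting a match gives

$$\varphi \text{ is an } r\text{-match at } a,\quad d(a,p)+r'\le r\quad\Longrightarrow\quad \varphi|_{B(p,r')}\text{ is an } r'\text{-match at } p. \tag{1}$$

The *deficit* at radius $r$ is

$$\Delta(r)=\sum_{r\text{-types }\tau}\big(|\tau\cap S|-|\tau\cap M|\big)_+ .$$

It is nondecreasing in $r$. It is one-sided, so a partial scan is not charged for unused parts of the template.

A *correspondence* is an injective partial map $\pi:S\to M$. A point $p\in S$ is *$r$-rigid* if $\pi$ is defined on $B(p,r)$ and is an $r$-match there. Let $N_r(\pi)$ count the points of $S$ that are not $r$-rigid. Rigid points go to distinct points of their own type, so every correspondence satisfies

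$$N_r(\pi)\ge\Delta(r). \tag{2}$$

**Approach overview.** The procedure has a top radius $R>0$ and a number of stages $J\ge1$. Let

$$s_j=(2/3)^jR,\qquad V=\max_{p\in X}|B(p,R)|,\qquad \Lambda=\ln(4V8^J).$$

Stages $j=0,\dots,J-1$ run in order, starting from the empty correspondence. Each stage proposes random local transformations on random patches and accepts them wherever both sides are still unmatched.

### 3.2 Initial Transformation Module

Fix a stage with scale $s=s_j$. Set $w=s/6$, $\lambda=\Lambda/w$ and $\gamma=e^{-\Lambda}$.

**Patch weights.** Define

$$h(x)=(e^{-\lambda x}-\gamma)_+,\qquad \nu(p)=\sum_{a\in X}h(d(a,p)),\qquad \psi_a(p)=\frac{h(d(a,p))}{\nu(p)} .$$

Then $\sum_a\psi_a(p)=1$, and $\psi_a(p)>0$ exactly when $d(a,p)<w$.

**Proposals.** A proposal at $a\in S$ draws $\varphi$ uniformly from all $5w$-matches from $a$ to points of $X$. It also draws an independent uniform $\theta\in(0,1)$. The proposal is discarded if $\varphi(a)\in S$. Otherwise its *patch* is

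$$P=\{p:\psi_a(p)>\theta\}.$$

### 3.3 Transformation Synchronization Module

Each $a\in S$ makes proposals at the times of an independent Poisson process of rate one. The stage lasts for time $4^J$. At each proposal, set $\pi(p)=\varphi(p)$ for every $p\in P$ such that both $p$ and $\varphi(p)$ are unmatched. Assignments are never revised.

**Theorem 1.** *For $r>0$, put*

$$D_r=\frac nR+\sum_{0\le j<J,\ s_j\ge r}\frac{\Delta(s_j)}{s_j}.$$

*The output $\pi$ satisfies, for every $r>0$,*

$$\mathbb E\,N_r(\pi)\le CJ^3(J+\log V)\,r\,D_r+\sum_{j<J}2^{j-J}\Delta(s_j)+3\cdot2^{-J}n. \tag{3}$$

*If $r\ge s_J$, the last two terms can be omitted.*

*Proof:* See Section B. $\square$

Thus a descriptor mismatch at radius $s$ causes only about $r/s$ errors at radius $r$, up to logarithmic factors. The bound does not involve the number of types, their multiplicities or their symmetries.

## 4 Theoretical Results

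Section 4.1 defines the cost of a correspondence. Section 4.2 derives the consequences of Theorem 1, which are proved in Section C.

### 4.1 Setup

Assume that all nonzero finite distances lie in $[1,\Phi]$, where $\Phi\ge 1$. For graphs we may take $\Phi=n$. Let $\rho_\pi(p)\in[0,\infty]$ be the supremum of the radii at which $p$ is rigid, or $0$ if there are none. Define

$$\operatorname{cost}(\pi)=\sum_{p\in S}\frac1{1+\rho_\pi(p)}=\int_0^\infty\frac{N_r(\pi)}{(1+r)^2}\,dr,\qquad D(S,M)=\int_0^\infty\frac{\Delta(r)}{(1+r)^2}\,dr .$$

The cost is a multiscale measure of the seams between rigid parts. On a regularly sampled surface, a long smooth seam costs its length times a logarithmic factor.

### 4.2 Analysis of Results

**Partial-to-full matching.**

**Theorem 2.** *In the setting of Section 4.1, every correspondence costs at least $D(S,M)$. A randomized algorithm finds a correspondence with*

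$$\mathbb E\operatorname{cost}(\pi)\le C\log^5(n\Phi)\,D(S,M).$$

*If $|S|\le|M|$, it can be taken to be defined on all of $S$. For labeled graphs of bounded degree and labeled point clouds of fixed dimension, the algorithm uses an expected number of arithmetic operations polynomial in $n\Phi$.*

**Full-to-full matching.** The *$L$-neighborhood* of a vertex is the rooted subgraph induced on its ball of radius $L$.

**Theorem 3.** *Let $S,M$ be any two labeled graphs with $N$ vertices each. Let $0<\varepsilon\le1/2$ and $0\le\delta\le\varepsilon$. Suppose that all $L$-neighborhoods have at most $V_0$ vertices, and that*

$$L\ge C\varepsilon^{-1}\log^3(1/\varepsilon)\log(V_0/\varepsilon).$$

*Suppose the vertices of $S$ and $M$ can be paired so that all but $\delta N$ pairs have isomorphic $L$-neighborhoods. Then $S$ and $M$ have isomorphic induced subgraphs on at least $(1-\delta-\varepsilon)N$ vertices.*

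One may always take $V_0=N$. For graphs with a fixed polynomial growth bound, a radius $O(\varepsilon^{-1}\log^4(1/\varepsilon))$ suffices for every $N$. In general the factor $\varepsilon^{-1}\log N$ is necessary.

**Proposition 4.** *For every $0<\varepsilon\le1/200$, there are arbitrarily large $N$ and two $N$-vertex graphs of maximum degree six with the following properties. Their histograms of $L$-neighborhoods agree for $L=c\,\varepsilon^{-1}\log N$. They have no isomorphic induced subgraphs on $(1-\varepsilon)N$ or more vertices.*

**Synchronizing a collection.** For shapes of equal size, $\Delta(r)$ is half the $\ell_1$ distance between their histograms of $r$-types. Theorem 2 therefore embeds the optimal cost into $\ell_1$ with distortion $O(\log^5(n\Phi))$. Cycle consistency costs only one more logarithm.

**Corollary 5.** *Consider $q\ge2$ shapes of size $n/2$ with a common family $\mathcal G$, all as in Section 4.1. There are random bijections $\pi_{ij}$ between them such that $\pi_{jk}\circ\pi_{ij}=\pi_{ik}$ always holds. For each pair, the expected cost of $\pi_{ij}$ is at most $C\log q\log^5(n\Phi)$ times the optimum for that pair.*

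**Articulated shapes.** For graphs, call the set $Z(\pi)$ of points that are not $1$-rigid the *seam* of $\pi$.

**Corollary 6.** *Let $S,M$ be labeled graphs, let $\pi^\star$ be any correspondence, and put $Z^\star=Z(\pi^\star)$. Let $\pi$ be the output of Theorem 2.*

1. *If $|B(p,s)|\le As$ for all $p\in S$ and $s\ge1$, then $\mathbb E|Z(\pi)|\le CA\,|Z^\star|\log^5n$.*
2. *If $|B(p,s)|\le As^2$ for all $p\in S$ and $s\ge1$, and $Z^\star$ has $K$ connected components, then*
$$\mathbb E|Z(\pi)|\le C\big(A|Z^\star|+\sqrt{AKn}\big)\log^5n .$$

For bijections between bounded-degree graphs, the seam size is comparable to the number of edge and label edits. Part 1 thus gives an $O(\log^5 n)$-approximation of graph edit distance under linear growth. Part 2 is optimal up to polylogarithmic factors on surface meshes of quadratic growth whose smallest seam has $K$ components and size at least of order $\sqrt{Kn}$. The algorithm need not know $K$.

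## 5 Conclusions

Exact neighborhood histograms determine the cost of the best one-to-one correspondence up to a polylogarithmic factor, and coarse-to-fine synchronization attains that value. Symmetry and repetition create no larger obstruction.

Two limitations remain. Local transformations must fit exactly, and an isolated outlier is charged through every neighborhood that contains it. For this reason, we do not obtain a polylogarithmic approximation of ordinary edit distance on surface meshes with many scattered defects. We leave that question open.

---

# Supplementary Material

## A Overview

Section B proves Theorem 1 and uses no external results beyond elementary probability. Section C proves the statements of Section 4.

## B Proof of Theorem 1

### B.1 Useful Lemmas

The first lemma says that the patch weights are invariant and vary slowly.

**Lemma 1.** *Fix a stage.*

1. *If $\varphi$ is a $5w$-match from $a$ to $b$ and $p\in B(a,4w)$, then $\psi_b(\varphi(p))=\psi_a(p)$.*
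2. *If $\lambda\, d(p,p')\le y\le1$, then $\psi_a(p')\ge(1-4y)\psi_a(p)-2y\gamma$ for every $a$.*

*Proof.* Part 1 follows from (1), since $\nu(p)$ depends only on the $w$-type of $p$.

For part 2, write $x=d(a,p)$ and $x'=d(a,p')$. The values of $h(\cdot)+\gamma=\max(e^{-\lambda\,\cdot},\gamma)$ at $x$ and $x'$ differ by a factor of at most $e^y$. Hence

$$(1-y)h(x)-y\gamma\le h(x')\le(1+2y)h(x)+2y\gamma .$$

We have $\gamma V\le1/4$ and $\nu(p)\ge h(0)\ge3/4$. Summing the upper bound over $a\in B(p',w)$ gives $\nu(p')\le(1+3y)\nu(p)$. The lower bound and $(1-y)/(1+3y)\ge1-4y$ now give the claim. $\square$

Let $m_j$ be the number of unmatched scan points after $j$ stages, and let $\mu_j=\mathbb E\,m_j$. The second lemma shows that each stage makes progress.

**Lemma 2.** *For $0\le j<J$,*

$$2\mu_{j+1}\le\mu_j+\Delta(s_j)+2^{-J}n. \tag{4}$$

*Proof.* Let $U\subseteq S$ and $W\subseteq M$ be the current unmatched sets. By (1), a pair matched in stage $i$ has a common type at radius $4w_i=s_{i+1}$, where $w_i=s_i/6$. So every pair matched before stage $j$ has a common $s_j$-type. At the start of stage $j$, therefore,

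$$\sum_{s_j\text{-types }\tau}\big(|\tau\cap U|-|\tau\cap W|\big)_+=\Delta(s_j). \tag{5}$$

Call $(a,p)$ a *flag* if $d(a,p)<w$. Two flags $(a,p)$ and $(b,q)$ are equivalent if some $5w$-match from $a$ to $b$ takes $p$ to $q$. By Lemma 1, $\psi_a(p)$ is constant on each flag class $\kappa$. Put

$$\chi_\kappa(p)=\sum_{a:\,(a,p)\in\kappa}\psi_a(p).$$

Let $u_\kappa$, $v_\kappa$ and $z_\kappa$ be the sums of $\chi_\kappa$ over $U$, $W$ and $X$. Since $\sum_\kappa\chi_\kappa(p)=1$, we have $\sum_\kappa u_\kappa=|U|$ and $\sum_\kappa z_\kappa=n$.

A $6w$-match at $p$ restricts to a $5w$-match at every $a\in B(p,w)$. Thus $\chi_\kappa(p)$ depends only on the $s_j$-type of $p$. By (5), the quantity $\sum_\kappa(u_\kappa-v_\kappa)_+$ is initially at most $\Delta(s_j)$. Each new matched pair raises it by at most one. At the end of the stage, this gives

$$m_{j+1}=\sum_\kappa u_\kappa\le\Delta(s_j)+(m_j-m_{j+1})+\sum_\kappa\min(u_\kappa,v_\kappa). \tag{6}$$

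It remains to bound the last sum. Fix a flag $(a,p)\in\kappa$ with $p\in U$. For a uniform $5w$-match $\varphi$ out of $a$, the flag $(\varphi(a),\varphi(p))$ is uniform in $\kappa$. Indeed, composition with a match between two flags gives a bijection between the corresponding sets of choices of $\varphi$. Hence $\varphi(p)\in W$ with probability $v_\kappa/z_\kappa$. Independently, $p$ lies in the patch with probability $\psi_a(p)$. New pairs are therefore created at expected rate

$$\sigma=\sum_\kappa u_\kappa v_\kappa/z_\kappa .$$

This rate is nonincreasing during the stage, and the expectation of its integral is at most $n$. So its final value satisfies $\mathbb E\sigma\le4^{-J}n$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\sum_\kappa\min(u_\kappa,v_\kappa)\le\mathbb E\sum_\kappa\sqrt{u_\kappa v_\kappa}\le\mathbb E\sqrt{n\sigma}\le2^{-J}n .$$

Taking expectations in (6) proves (4). $\square$

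Iterating (4) gives

$$\mu_J\le\sum_{j<J}2^{j-J}\Delta(s_j)+2^{1-J}n. \tag{7}$$

Dividing (4) by $2s_{j+1}$ gives

$$\frac{\mu_{j+1}}{s_{j+1}}\le\frac34\cdot\frac{\mu_j+\Delta(s_j)+2^{-J}n}{s_j}.$$

We sum this over $j<k$ and use $\sum_{j<J}2^{-J}/s_j\le2/R$. For every $k\le J$, we obtain

$$\sum_{j\le k}\frac{\mu_j}{s_j}\le\frac{10n}R+3\sum_{j<k}\frac{\Delta(s_j)}{s_j}. \tag{8}$$

**Tracking boundaries.** Fix $r>0$. Let $k$ be the number of stages with

$$s_j\ge10^4J^2\Lambda r .$$

We follow only these first $k$ stages. Writing $\lambda_j=6\Lambda/s_j$, we have $r\le w_j$ for $j<k$, and

$$\sum_{j<k}\lambda_jr\le\frac{18}{10^4J^2}. \tag{9}$$

For $x\in X$, call the ball $Q_x=B(x,r)$ *empty* if none of its points is matched, *full* if all are matched, and *split* otherwise. Balls are counted by their centers.

Consider a proposal $(a,\varphi,\theta)$ that is not discarded. If $Q_x$ meets its patch $P$, then $Q_x\subseteq B(a,3w)$, and $\varphi$ is an $r$-match from $x$ to $y=\varphi(x)$. We say that the proposal *touches* the pair $(x,y)$, and we call the two balls *partners*. It *covers* the pair if $Q_x\subseteq P$.

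By Lemma 1, $\varphi(P)=\{q:\psi_{\varphi(a)}(q)>\theta\}$, so these notions are symmetric in $S$ and $M$. Every ball changed by the proposal belongs to exactly one touched pair.

Call a touched pair *fresh* if, just before the proposal, neither ball is full and at least one is empty. There are three kinds of fresh pair.

- **Fill.** The pair is covered and both balls are empty. Both become full, and $x$ is $r$-rigid from then on.
- **Handover.** The pair is covered and exactly one ball is empty. The split ball becomes full, and the empty ball becomes split.
- **Cut.** The pair is not covered. The number of split balls in the pair rises by at most two.

A touched pair that is not fresh either contains a full ball, in which case neither ball changes, or consists of two split balls. It therefore changes no empty ball and creates no split ball.

Let $F_j$, $H_j$ and $Y_j$ count the fills, handovers and cuts in stage $j$. Put $H=\sum_{j<k}H_j$ and $Y=\sum_{j<k}Y_j$. These have finite expectations, and $F_j\le m_j$. Only cuts increase the number of split balls, so

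$$\text{at all times in the first } k \text{ stages, at most } 2Y \text{ balls are split.} \tag{10}$$

**Lemma 3.** *For $j<k$, we have $\mathbb EH_j\le16J^2\,\mathbb EY+5^{-J}n$.*

*Proof.* For $x\in X$, let $\eta_x(t)$ be the rate, at time $t$ of the stage, of proposals that cover $Q_x$ and give it an empty partner. Balls never become empty again, so $\eta_x$ is nonincreasing.

Each point is the source or target center of proposals at total rate at most one. For target centers, this holds because all points of one $5w$-type have the same number of matches into and out of them. Hence $\eta_x\le\sum_a\psi_a(x)=1$.

Any proposal counted by $\eta_x$ leaves $Q_x$ full. The process

$$\mathbf 1[\text{no such proposal by time }t]\,\exp\Big(\int_0^t\eta_x\Big)$$

is a martingale of mean one. By monotonicity of $\eta_x$, it follows that

$$\Pr\big[Q_x\text{ is split at time }t\text{ and }\eta_x(t)\ge3J/t\big]\le e^{-3J}.$$

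Handovers occur at rate $\sum_{x:\,Q_x\text{ split}}\eta_x(t)$. Using (10), we get

$$\mathbb EH_j\le\int_0^{4^J}\Big(2\,\mathbb EY\min(1,3J/t)+ne^{-3J}\Big)dt .$$

The integral of $\min(1,3J/t)$ is at most $3J(1+J\ln4)\le8J^2$. Also $4^Je^{-3J}\le5^{-J}$. $\square$

**Lemma 4.** *For $j<k$, we have $\mathbb EY_j\le16\lambda_jr\,(\mu_j+\mathbb EH_j)+2\lambda_jr\,2^{-J}n$.*

*Proof.* Condition on the current state and on $(a,\varphi)$. Fix $x\in B(a,w+r)$ such that $(x,\varphi(x))$ would be fresh if touched. Let $\alpha$ and $\beta$ be the maximum and minimum of $\psi_a$ on $Q_x$. Over the choice of $\theta$, the pair is a fill or handover with probability $\beta$, and a cut with probability $\alpha-\beta$.

Lemma 1 with $y=2\lambda r$ gives $\alpha-\beta\le8\lambda r\alpha+4\lambda r\gamma$. Since $8\lambda r\le1/2$ by (9), this implies

$$\alpha-\beta\le16\lambda r\beta+8\lambda r\gamma .$$

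Sum over $x$ and integrate over proposals. The first term contributes $16\lambda r\,\mathbb E(F_j+H_j)$. For the second term, there are at most $V$ choices of $x$ per proposal and at most $4^Jn$ proposals in expectation. It contributes at most $8\lambda r\gamma V4^Jn=2\lambda r\,2^{-J}n$. $\square$

### B.2 Completing the Proof

Consider $x\in S$. If $Q_x$ is empty after $k$ stages, then $x$ is counted by $m_k$. Otherwise, the first proposal that changed $Q_x$ touched it in a fresh pair. If that pair was a fill, then $x$ is $r$-rigid in the output. Therefore

$$\mathbb EN_r(\pi)\le\mu_k+\mathbb EH+\mathbb EY. \tag{11}$$

Substituting Lemma 3 into Lemma 4 and summing over the stages gives

$$\mathbb EY\le\sum_{j<k}\lambda_jr\,\big(16\mu_j+18\cdot2^{-J}n\big)+256J^2\Big(\sum_{j<k}\lambda_jr\Big)\mathbb EY .$$

By (9), the last term is at most $\frac12\mathbb EY$. All stages $j<k$ have $s_j\ge r$, so (8) yields $\mathbb EY\le C\Lambda rD_r$. Summing Lemma 3 then gives

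$$\mathbb EH+\mathbb EY\le17J^3\,\mathbb EY+J5^{-J}n\le CJ^3\Lambda rD_r+2^{-J}n. \tag{12}$$

If $k=J$, then (7), (11) and (12) prove (3), because $\Lambda\le C(J+\log V)$.

If $k<J$, then $s_k<10^4J^2\Lambda r$. By (8), $\mu_k\le10s_kD_r\le CJ^2\Lambda rD_r$. Hence

$$\mathbb EN_r(\pi)\le CJ^3\Lambda rD_r+2^{-J}n,$$

which again implies (3).

Finally, suppose $r\ge s_J$. Then $s_{J-1}\le3r/2$, so $k<J$. Moreover $2^{-J}n\le ns_J/R\le rD_r$, so the additive term is absorbed. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 2

The lower bound follows by integrating (2). Write $D=D(S,M)$.

Suppose first that $\Delta(\Phi)=0$. The balls of radius $\Phi$ are the components of finite diameter. For each isomorphism type of component under $\mathcal G$, the template has at least as many copies as the scan. Matching whole components gives cost zero.

Otherwise $\Delta(r)\ge1$ for all $r\ge\Phi$, so $D\ge1/(1+\Phi)$. Run the procedure with

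$$R=n(1+\Phi),\qquad J=\lceil\log_{3/2}R\rceil .$$

Then $s_J\le1$, $n/R\le D$ and $\log V\le CJ$. For $s\ge1$, monotonicity of $\Delta$ gives

$$\frac{\Delta(s)}s\le10\int_s^{3s/2}\frac{\Delta(x)}{(1+x)^2}\,dx .$$

The intervals $(s_j,3s_j/2)$ are disjoint, so $D_r\le11D$ for $r\ge1$. Theorem 1 gives $\mathbb EN_r\le CJ^4rD$ for $1\le r\le R$. Use $N_r\le N_1$ for $r<1$ and $N_r\le n$ for $r>R$. Integration gives $\mathbb E\operatorname{cost}(\pi)\le CJ^5D$. Extending $\pi$ injectively cannot increase any $N_r$.

The expected number of proposals is at most $J4^Jn$, which is polynomial in $n\Phi$. It remains to compute types and to sample uniform matches.

- For point clouds in $\mathbb R^d$, a match is determined by the images of an affine basis of the ball. All matches can be enumerated.
- For graphs, we use Luks's algorithm [16]. Between connected rooted graphs of bounded degree, it computes in polynomial time the coset of isomorphisms preserving given colorings of vertices and vertex pairs. Color the pairs by their labels and ambient distances. Uniform sampling from the resulting coset is standard. $\square$

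### C.2 Proof of Theorem 3

Put $R=L/2$. A shortest path between two points of $B(p,R)$ stays in $B(p,2R)$. An isomorphism of $L$-neighborhoods therefore restricts to an $R$-match, and $\Delta(R)\le\delta N$.

Apply Theorem 1 with $n=2N$, $r=1$ and $J=\lceil\log_2(12/\varepsilon)\rceil$. Since $2^J\le24/\varepsilon$,

$$D_1\le\frac{2N}R+\delta N\cdot\frac{2(3/2)^J}R\le\frac{50N}R .$$

By the assumption on $L$, the first term of (3) is at most $\varepsilon N/2$. The second term is at most $\delta N$, and the third is at most $\varepsilon N/2$. So some outcome has at least $(1-\delta-\varepsilon)N$ points that are $1$-rigid.

At each such point, $\pi$ maps the neighbors bijectively onto the neighbors of the image and preserves labels. Since $\pi$ is injective, it is an isomorphism between the subgraphs induced on these points and on their images. $\square$

### C.3 Proof of Proposition 4

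By [17], there are arbitrarily large $6$-regular graphs $G$ on $g$ vertices with girth at least $c\log g$ and least eigenvalue at least $-2\sqrt5$. A cut of $G$ has at most $g(6+2\sqrt5)/4$ of the $3g$ edges. Every two-coloring therefore leaves at least $g/3$ monochromatic edges.

Let $\ell$ be the largest odd integer below $1/(54\varepsilon)$. Form $S$ from two copies of $G$, and $M$ from the bipartite double cover of $G$, by replacing each edge with a path of length $\ell$. Both graphs have $N=2g+6g(\ell-1)\le6g\ell$ vertices.

Both are double covers of the subdivided $G$, whose girth is at least $c\ell\log g$. Neighborhoods of radius less than half this girth minus one are trees and lift isomorphically. For $g\ge6\ell$, the histograms therefore agree up to radius $c\,\varepsilon^{-1}\log N$.

The graph $M$ is bipartite. Since $\ell$ is odd, a vertex set whose deletion makes $S$ bipartite must meet at least $2g/3$ of the paths. Each vertex meets at most six paths. At least $g/9\ge N/(54\ell)>\varepsilon N$ vertices must thus be deleted. $\square$

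### C.4 Proof of Corollary 5

For bijections, we have $N_r(\pi^{-1})=N_r(\pi)$ and $N_r(\pi'\circ\pi)\le N_r(\pi)+N_r(\pi')$. The cost has the same two properties.

The function $D$ is a pseudometric on the $q$ shapes. By [18, 19], there is a random weighted tree on the shapes whose distances dominate $D$ and are at most $CD\log q$ in expectation. (Shapes at distance zero are joined first by edges of weight zero.) Apply Theorem 2 to each tree edge, and define $\pi_{ij}$ by composing along the tree path. These maps are cycle-consistent. Subadditivity and the lower bound in Theorem 2 give the estimate. $\square$

### C.5 Proof of Corollary 6

Suppose $B(p,3s)$ avoids $Z^\star$. Then $\pi^\star$ maps paths of length at most $2s$ starting in $B(p,s)$ to paths. Paths of that length starting at the corresponding image points lift step by step. By injectivity, $\pi^\star$ preserves distances on $B(p,s)$ and maps it onto $B(\pi^\star(p),s)$. So $p$ is $s$-rigid, and (2) gives

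$$\Delta(s)\le|B(Z^\star,3s)| .$$

If $\Delta(\Phi)=0$, the output has no seam. Otherwise $Z^\star$ is nonempty. Theorem 1, with $r=1$ and the parameters of Section C.1, then gives

$$\mathbb E|Z(\pi)|\le C\log^5n\cdot\sup_{s\ge1}\frac{|B(Z^\star,3s)|}s .$$

Under linear growth, the supremum is at most $3A|Z^\star|$. This proves part 1.

For part 2, take a component of $Z^\star$ with $z$ vertices, and choose a maximal subset with pairwise distances greater than $2s$. If this subset has more than one point, its balls of radius $s$ are disjoint and each contains at least $s$ vertices of the component. So it has at most $z/s+1$ points. The balls of radius $5s$ about these points cover the $3s$-neighborhood of the component. Hence

$$\frac{|B(Z^\star,3s)|}s\le\min\Big(\frac ns,\ 25A|Z^\star|+25AKs\Big)\le25A|Z^\star|+5\sqrt{AKn}.$$

This proves part 2. $\square$
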